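# The Capacity Needed for Exponentially Convergent State Estimation of Smooth Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an undisturbed linear plant, Nair found the zero-error capacity needed to make the state estimation error decay uniformly like $\varrho^t$. For nonlinear plants, general results give only bounds on the corresponding quantity, the estimation entropy. This paper determines it for undisturbed $C^\infty$ plants of any dimension, when $0<\varrho<1$ and the initial states fill a compact trapping set. No hyperbolicity is assumed. The threshold is the growth rate of an explicit integral, formed from the observability Gramian and a curvature term.

Closed forms follow. With $h$ the topological entropy and $\alpha=\log(1/\varrho)$, the threshold is $\max\{h+\alpha,2\alpha\}$ for every smooth diffeomorphism of a closed surface. It is $\max\{h+2\alpha,3\alpha\}$ for the time-one map of every smooth flow without equilibria on a closed three-manifold. The surface formula gives a variational principle of the kind sought by Kawan. In every dimension $n\ge3$, it is shown that no such principle holds if each invariant measure contributes a term determined by the dynamics near its support.

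## I. INTRODUCTION

An observer is usually designed to meet a prescribed convergence rate. If its measurements arrive over a channel, then a faster rate demands more capacity, and the designer needs to know how much.

For linear time-invariant (LTI) plants, the answer was given by Nair [1, Thm. 5.1], using nonstochastic information theory and paralleling a result of Matveev and Savkin on bounded errors [2]. For an undisturbed plant with eigenvalues $\lambda_i$, estimation errors of order $\varrho^t$ require the zero-error capacity $C_0$ of the channel to satisfy

$$C_0\ \ge \sum_{i:|\lambda_i|\ge\varrho}\log|\lambda_i/\varrho|, \tag{1}$$

and strict inequality is sufficient.

Much less is known for nonlinear plants. Liberzon and Mitra [3] expressed the necessary bit rate through covering numbers of the set of trajectories, called it the *estimation entropy*, and bounded it above in terms of a Lipschitz constant. Building on work of Thieullen [4], Kawan [5] bounded it below by Lyapunov exponents, for diffeomorphisms that preserve a measure with bounded density. He observed that this bound is not generally tight, and raised two problems: to find a general formula for the critical rate, and to prove a variational principle over invariant measures [5, Remark 2 and Sec. 5].

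This paper makes three contributions, all for undisturbed $C^\infty$ plants and $0<\varrho<1$. After the problem is formulated in Section II, the nonlinear counterpart of (1) is proved in Section III (Theorem 3.1). It replaces covering numbers by an integral of first and second derivatives along trajectories, and it is tight on every trapping set.

In Section IV the integral is evaluated for several classes of plants (Theorem 4.2). Every smooth diffeomorphism of a closed surface turns out to need exactly the same capacity, at every convergence rate, as an LTI plant with eigenvalues $2^{h}$ and $2^{-h}$. Its Lyapunov exponents do not enter.

In Section V it is shown that, in dimension three and above, two diffeomorphisms can have the same invariant measures, agree near all their supports, and still need different capacities (Theorem 5.1).

## II. PROBLEM FORMULATION

Throughout, $0<\varrho<1$ is fixed, logarithms are to base 2, and $\alpha:=\log(1/\varrho)$. The Euclidean norm and the matrix norm it induces are written $\|\cdot\|$. The letter $c$ denotes positive constants that may change from line to line but never depend on the horizon $T$. The growth rate of a sequence is

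$$\operatorname{gr}a_T:=\limsup_{T\to\infty}T^{-1}\log a_T .$$

Let the state space $\mathbf M\subseteq\mathbb R^m$ be either $\mathbb R^n$, with $m=n$, or a smooth $n$-dimensional submanifold that is *closed*, i.e. compact and without boundary. The plant is

$$X(t+1)=f(X(t))\in\mathbf M,\qquad t\in\mathbb Z_{\ge0}. \tag{2}$$

Its initial state is an uncertain variable in the sense of [1], with nonempty compact range $\mathbf K$.

At time $t$, a coder sends a symbol $S(t)$ determined by $t$ and $X(0:t)$. A stationary memoryless uncertain channel [1] returns a symbol $Q(t)$ from a nonempty set that depends on $S(t)$. There is no channel feedback. An estimator forms $\hat X(t+1)\in\mathbb R^m$ from $t$ and $Q(0:t)$, with $\hat X(0)=0$.

A *zero-error code* of length $\tau$ is a finite set $\mathbf F$ of input words, no two of which can produce the same output word. The zero-error capacity $C_0$ is the supremum of $(\log|\mathbf F|)/\tau$ over all such codes.

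The following assumptions are in force throughout.

- **A1:** The map $f:\mathbf M\to\mathbf M$ is the restriction of a $C^\infty$ map of $\mathbb R^m$ whose derivatives of each positive order are bounded.
- **A2:** For each $t$, $X(0)\leftrightarrow S(0:t)\leftrightarrow Q(0:t)$ is a Markov uncertainty chain. That is, every output word that the channel allows for $S(0:t)$ may occur, whatever the initial state.

**Remarks:** Assumption A1 holds for linear plants and for all smooth maps of closed manifolds. Any smooth map of $\mathbb R^n$ can be made to satisfy it without being altered near a given compact forward-invariant set. The results below are unchanged if the coder sees only an output, provided a fixed number of output samples determines $X(0)$.

As in [1], a coder-estimator yields *$\varrho$-exponential uniformly bounded errors* if the worst-case value of $\varrho^{-t}\|X(t)-\hat X(t)\|$ is bounded in $t$. It yields *$\varrho$-exponential uniform convergence* if this worst-case value tends to zero.

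**Definition 2.1 (Separated and Trapping Sets):** Let

$$d_T(x,y):=\max_{0\le t\le T}\varrho^{-t}\|f^t(x)-f^t(y)\|.$$

A set is *$r$-separated* in $d_T$ if its points are pairwise more than $r$ apart. Let $s_T(\mathbf K,r)$ be the largest cardinality of such a subset of $\mathbf K$. The *estimation entropy* [3], [5] is $\lim_{r\to0}\operatorname{gr}s_T(\mathbf K,r)$.

Write $\mathbf K^r$ for the set of points of $\mathbf M$ within Euclidean distance $r$ of $\mathbf K$. Call $\mathbf K$ *trapping* if $f(\mathbf K)$ lies in the interior of $\mathbf K$ relative to $\mathbf M$. $\diamondsuit$

In particular, a closed manifold $\mathbf K=\mathbf M$ is trapping.

## III. A GRAMIAN FORMULA FOR THE CRITICAL CAPACITY

### A. Prior Work

If the error is to be small but need not decay, the critical rate is the topological entropy, over errorless channels [6] and erroneous ones [7]. If it is to remain proportional to the initial error, the critical rate is the restoration entropy [8]. Neither objective prescribes a convergence rate.

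Topological entropy has long been related to volume. Gromov [9] bounded the entropy of a holomorphic map by the volume growth of its manifold of trajectories. His argument uses the fact that a complex submanifold has a definite volume in every unit ball centred on it. For $C^\infty$ maps, Yomdin [10] bounded volume growth by entropy through polynomial approximation, and Kozlovski [11] obtained an exact integral formula. The upper bounds on entropy in the smooth theory rely on invariant measures, and Section V shows that these do not determine the present threshold.

The approach here follows Gromov's. A real manifold of trajectories can have long, thin parts of negligible volume, but such parts are sharply curved. They are therefore detected if the turning of the tangent plane is counted along with the volume.

### B. The Main Result

For $N:=m(T+1)$, define the weighted trajectory map

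$$\Phi_T(x):=\big(x,\ \varrho^{-1}f(x),\ \ldots,\ \varrho^{-T}f^T(x)\big)\in\mathbb R^N .$$

With derivatives taken along an orthonormal basis of the tangent space of $\mathbf M$ at $x$, let

$$
\begin{aligned}
W_T&:=D\Phi_T^\top D\Phi_T=\sum_{t=0}^T\varrho^{-2t}(Df^t)^\top Df^t,\\
\Pi_T&:=D\Phi_T\,W_T^{-1}D\Phi_T^\top,\\
(B_T)_{ij}&:=\operatorname{tr}(\partial_i\Pi_T\,\partial_j\Pi_T),\qquad 1\le i,j\le n .
\end{aligned}
$$

Here $W_T\succeq I$ is the weighted observability Gramian of the linearized plant. The matrix $\Pi_T$ is the orthogonal projector onto the tangent plane of $\Phi_T(\mathbf M)$, and $B_T\succeq0$ measures how fast this plane turns.

**Definition 3.1 (Corrected Gramian Rate):** For compact $\mathbf K\subseteq\mathbf M$, let

$$J_T:=\sqrt{\det(W_T+B_T)},\qquad V_T(\mathbf K):=\int_{\mathbf K}J_T(x)\,dx,\qquad H_\varrho(\mathbf K):=\operatorname{gr}V_T(\mathbf K), \tag{3}$$

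where $dx$ is volume on $\mathbf M$. $\diamondsuit$

**Theorem 3.1:** *Consider the plant (2) under A1–A2, with compact initial range $\mathbf K$ and $0<\varrho<1$. If some coder-estimator yields $\varrho$-exponential uniformly bounded errors, then*

$$C_0\ge H_\varrho(\mathbf K). \tag{4}$$

*Conversely, if $C_0>H_\varrho(\mathbf K^r)$ for some $r>0$, then some coder-estimator yields $\varrho$-exponential uniform convergence.*

*If $\mathbf K$ is trapping, then $H_\varrho(\mathbf K^r)=H_\varrho(\mathbf K)$ for all small $r$. In this case strict inequality in (4) is sufficient, and $H_\varrho(\mathbf K)$ equals the estimation entropy.*

**Remarks:** For concentric initial balls in $\mathbb R^n$, $H_\varrho$ is monotone in the radius. The criterion is therefore tight for all but countably many radii, whether or not the balls are trapping.

For an LTI plant, $\Pi_T$ is constant, so $B_T=0$ and (4) reduces to (1).

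If $\sigma_1\ge\cdots\ge\sigma_n$ are the singular values of $Df^T$, then keeping only the first and last terms of $W_T$ gives

$$J_T\ \ge\ \prod_{i=1}^n\max\{1,\varrho^{-T}\sigma_i\}. \tag{5}$$

For $C^\infty$ plants, the lower bound of [5] follows from (5) and Jensen's inequality.

### C. Volume and Separated Sets

The proof rests on two estimates. The first says that each distinguishable trajectory accounts for a definite amount of corrected volume.

**Lemma 3.1 (Volume Bounds Packing):** *For all $T\ge0$ and $0<r\le1$,*

$$s_T(\mathbf K,r)\le(32N)^{n/2}\,r^{-n}\,V_T(\mathbf K^r).$$

*Proof:* See Appendix A. $\Box$

For the second estimate, note that $W_T+B_T$ is the Gram matrix of the derivative of

$$\Psi_T:=(\Phi_T,\Pi_T):\mathbf M\to\mathbb R^{N+N^2}.$$

The Cauchy–Binet formula therefore gives

$$J_T\,dx\le\sum|d\psi_1\wedge\cdots\wedge d\psi_n|, \tag{6}$$

where the sum runs over all choices of $n$ scalar components $\psi_i$ of $\Psi_T$. The number of terms is polynomial in $T$. Let $\operatorname{osc}_{\mathbf A}\psi:=\sup_{\mathbf A}\psi-\inf_{\mathbf A}\psi$.

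**Lemma 3.2 (Bounded Folding):** *For each $\delta>0$ there is a constant $c$ with the following property. Let $T\ge0$, and let $\mathbf A\subseteq\mathbf M$ be a nonempty Borel set with $\operatorname{diam}f^t(\mathbf A)\le2^{-\delta T}$ for $0\le t\le T$. Then any $n$ components of $\Psi_T$ satisfy*

$$\int_{\mathbf A}|d\psi_1\wedge\cdots\wedge d\psi_n|\le c\prod_{i=1}^n(1+\operatorname{osc}_{\mathbf A}\psi_i).$$

*Proof:* See Appendix B. $\Box$

**Lemma 3.3:** *For every compact $\mathbf K$ and all $r,r'>0$,*

$$H_\varrho(\mathbf K)\le\operatorname{gr}s_T(\mathbf K,r)\le H_\varrho(\mathbf K^{r'}). \tag{7}$$

*If $\mathbf K$ is trapping and $r'$ is small enough, then all three quantities are equal.*

*Proof:* The right inequality follows from Lemma 3.1 with radius $\min\{r,r',1\}$.

For the left inequality, fix $\varepsilon>0$ and let $L\ge2$ be a Lipschitz constant of $f$. Cover $\mathbf K$ by $s_T(\mathbf K,r)$ balls of $d_T$-radius $r$. Also cover it by at most $c2^{n\varepsilon T}$ Borel sets of Euclidean diameter at most $2^{-\varepsilon T}$. Each nonempty intersection $\mathbf A$ of a ball with one of these sets satisfies

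$$\operatorname{diam}f^t(\mathbf A)\le\min\{L^t2^{-\varepsilon T},\ 2r\varrho^t\},\qquad 0\le t\le T .$$

Use the first bound for $t\le\varepsilon T/(2\log L)$ and the second for later $t$. Since $\varrho<1$, there is a $\delta>0$ such that all these diameters are at most $2^{-\delta T}$ for large $T$.

On $\mathbf A$, each component of $\Phi_T$ oscillates by at most $2r$, and each entry of $\Pi_T$ by at most 2. By (6) and Lemma 3.2, $\int_{\mathbf A}J_T$ is bounded by a polynomial in $T$. Summing over $\mathbf A$ gives $H_\varrho(\mathbf K)\le n\varepsilon+\operatorname{gr}s_T(\mathbf K,r)$, and $\varepsilon$ is arbitrary.

Now let $\mathbf K$ be trapping. For small $r'$, the compact set $\mathbf L:=f(\mathbf K^{r'})$ lies in the interior of $\mathbf K$. Splitting $\mathbf K^{r'}$ into finitely many sets of diameter at most 1 shows that $s_{T+1}(\mathbf K^{r'},1)\le c\,s_T(\mathbf L,\varrho)$. Applying (7) to $\mathbf K^{r'}$ and then to $\mathbf L$ yields

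$$H_\varrho(\mathbf K^{r'})\le\operatorname{gr}s_T(\mathbf L,\varrho)\le H_\varrho(\mathbf K).\qquad\Box$$

This establishes the assertions of Theorem 3.1 about $H_\varrho$ on trapping sets.

### D. Proof of Theorem 3.1

#### 1) Proof of Necessity

Suppose that the error never exceeds $\phi\varrho^t$, for some $\phi>0$. Two initial states that can produce the same $Q(0:T-1)$ can produce the same $\hat X(0:T)$, so they are within $2\phi$ of each other in $d_T$.

By A2, the words $S(0:T-1)$ generated by a $2\phi$-separated set are therefore distinct and form a zero-error code. Hence $s_T(\mathbf K,2\phi)\le2^{C_0T}$, and (7) gives (4).

#### 2) Proof of Sufficiency

A bound on the number of trajectories at each horizon does not bound the number of continuations of each trajectory. This difficulty is handled by a form of arithmetic coding, in which the coder transmits information before it is needed.

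Take $r\le1$ without loss of generality. Choose rates $R,R'$ and a zero-error code $\mathbf F$ of length $\tau$ such that

$$H_\varrho(\mathbf K^r)<R<R'<(\log|\mathbf F|)/\tau .$$

Let $r_T:=r/(T+1)^2$, and let $\mathbf E_T$ be a maximal subset of $\mathbf K$ that is $r_T$-separated in $d_T$. By Lemma 3.1, $|\mathbf E_T|\le c2^{RT}$.

Form a forest whose nodes at level $T$ are the points of $\mathbf E_T$. Give each node at level $T+1$ a parent at level $T$ within $d_T$-distance $r_T$, which is possible by maximality.

Put $\varepsilon_T:=\sum_{t\ge T}r_t$. For a given $x\in\mathbf K$, call a level-$T$ node $v$ *good* if $d_T(x,v)\le\varepsilon_T$. Every level contains a good node, and the parent of a good node is good. By König's lemma, there is an infinite branch $v_0,v_1,\ldots$ of good nodes.

Assign to each node $v$ a closed interval of length

$$\ell(v):=2\sum_{u}2^{-R'\operatorname{level}(u)},$$

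where $u$ runs over $v$ and all its descendants. The sum is finite because $R'>R$. Lay the intervals of the roots side by side. Inside the interval of each level-$T$ node, lay those of its children side by side, leaving a margin of $2^{-R'T}$ at each end.

Let $\xi$ be a point common to the intervals of $v_0,v_1,\ldots$. Any number closer than $2^{-R'T}$ to $\xi$ lies in the interior of the interval of $v_T$, and so identifies $v_T$.

The coder determines $\xi$ from $X(0)$, rescales it to $[0,1]$, and transmits its digits in base $|\mathbf F|$, one per codeword. At time $T$, the estimator knows $\xi$ to within $c|\mathbf F|^{-\lfloor T/\tau\rfloor}$. This is less than $2^{-R'T}$ for all $T$ beyond a fixed time. From then on the estimator sets $\hat X(T):=f^T(v_T)$, so that

$$\varrho^{-T}\|X(T)-\hat X(T)\|\le\varepsilon_T\to0$$

uniformly. Before then it outputs zero. $\Box$

### E. Discussion

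The curvature term $B_T$ cannot be omitted from Theorem 3.1 as stated.

**Example:** Fix $\lambda>\varrho^{-2}$. Let $g:[0,1]\to[0,1]$ be smooth and nondecreasing, with $g(0)=0$ and $g(u)\ge\min\{\lambda u,1\}$. Let $\mathbf U$ be the unit disc about $p=(5,0)$. Choose a map $f$ of $\mathbb R^2$ satisfying A1, with

$$f(u,0)=(g(u),0)\ \text{ for } 0\le u\le1,\qquad f(x)=(\|x-p\|^2,0)\ \text{ for } x\in\mathbf U .$$

Let $\mathbf K$ be the disc of radius $1/2$ about $p$. For all large $t$, $X(t)$ ranges over a unit segment, so $C_0\ge\alpha$ is necessary.

On the other hand, for $t\ge1$ the first coordinate of $f^t(x)$ is a monotone function of $\|x-p\|$ on $\mathbf U$. It has total variation 1, and it is constant once $\|x-p\|\ge\lambda^{-(t-1)/2}$. Integration in polar coordinates gives

$$\int_{\mathbf U}\sqrt{\det W_T}\le\pi+2\pi\sum_{t\ge1}\varrho^{-t}\lambda^{-(t-1)/2}<\infty .$$

The Gramian alone would thus predict a threshold of zero.

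In the plane, injectivity excludes this behaviour.

**Lemma 3.4 (Planar Plants):** *If $\mathbf M=\mathbb R^2$ and every $f^t$ is injective on $\mathbf K^r$, then*

$$s_T(\mathbf K,r)\le4r^{-2}\int_{\mathbf K^r}\sqrt{\det W_T}.$$

*Proof:* See Appendix C. $\Box$

For such plants Lemma 3.4 can replace Lemma 3.1, so Theorem 3.1 holds with $B_T$ deleted.

## IV. CLOSED FORMS IN TERMS OF TOPOLOGICAL ENTROPY

In this section $\mathbf K$ is trapping, and $h$ is the topological entropy of $f$ on $\mathbf K$. It is defined like the estimation entropy, but with the unweighted metric

$$D_T(x,y):=\max_{0\le t\le T}\|f^t(x)-f^t(y)\| .$$

Two published results for $C^\infty$ maps are used.

- **(Y)** For each $\gamma>0$ there is a $c$ such that, for every $T$, $\mathbf K$ is covered by the images of at most $c2^{(h+\gamma)T}$ maps $\chi:[0,1]^n\to\mathbf M$ for which $f^t\circ\chi$ is 1-Lipschitz for all $0\le t\le T$. This is Yomdin's reparametrization theorem [10], [12], [13], applied to each ball in a minimal cover of $\mathbf K$ by small $D_T$-balls.
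- **(K)** If $\mathbf M$ is closed and $\mathbf K=\mathbf M$, then $h=\max_{0\le k\le n}\nu_k$, where $\nu_k:=\operatorname{gr}\int_{\mathbf M}\|\wedge^kDf^T\|\,dx$ and $\wedge^k$ is the $k$th exterior power [11].

**Theorem 4.1:** *Let $f$ satisfy A1, let $\mathbf K$ be trapping, and let $0<\varrho<1$.*

1. *If $h>0$, then $H_\varrho(\mathbf K)\ge h+\alpha$.*
2. *If $f$ is injective on $\mathbf K$, then $H_\varrho(\mathbf K)\le\max\{h+(n-1)\alpha,\ n\alpha\}$.*

*Proof of 1):* Fix $0<\theta<1$ and any $\gamma>0$ with $(h+\gamma)\theta<h-\gamma$. For sufficiently small $\varepsilon>0$, Lemma 3.3 gives $\operatorname{gr}s_T(\mathbf K^\varepsilon,\varepsilon)\le H_\varrho(\mathbf K)$. For such $\varepsilon$, decreased if necessary, there are also infinitely many $T$ for which $\mathbf K$ contains a set $\mathbf E$ that is $3\varepsilon$-separated in $D_T$, with $|\mathbf E|\ge2^{(h-\gamma)T}$.

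Apply (Y) with horizon $\lfloor\theta T\rfloor$, and split each cube into a bounded number of subcubes. This covers $\mathbf K$ by at most $c2^{(h+\gamma)\theta T}$ path-connected sets of $D_{\lfloor\theta T\rfloor}$-diameter less than $\varepsilon$. Those that meet $\mathbf K$ lie in $\mathbf K^\varepsilon$. For large $T$, at least half the points of $\mathbf E$ share one of these sets with another point of $\mathbf E$.

From each such point $x$, follow a path within the shared set towards the other point. Stop at the first $y$ with $D_T(x,y)=\varepsilon$. This distance must be attained at a time later than $\theta T$, so $d_T(x,y)\ge\varepsilon2^{\alpha\theta T}$.

Along the stopped path, select points at $d_T$-distances $0,2\varepsilon,4\varepsilon,\ldots$ from $x$. There are at least $2^{\alpha\theta T}/2$ of them, and they are $\varepsilon$-separated in $d_T$. Points selected for different $x$ are more than $\varepsilon$ apart in $D_T$, hence in $d_T$. Thus

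$$s_T(\mathbf K^\varepsilon,\varepsilon)\ge\tfrac14\,2^{(h-\gamma+\alpha\theta)T}$$

for infinitely many $T$. Let $\gamma\to0$ and then $\theta\to1$.

*Proof of 2):* Fix $\gamma>0$ and put $R:=h+(n-1)\alpha+(n+1)\gamma$. Subdividing the cubes in (Y) covers $\mathbf K$ by at most $c2^{(h+\gamma+n\gamma)T}$ Borel subsets of $\mathbf K$, each of $D_T$-diameter at most $2^{-\gamma T}$. Lemma 3.2 applies to each subset with $\delta=\gamma$.

Since $\mathbf K$ is bounded and forward-invariant, every component of $\Psi_T$ oscillates on it by at most $c2^{\alpha T}$. The entries of $\Pi_T$ and the time-zero components of $\Phi_T$ oscillate by at most $c$. Consequently, if a term of (6) contains a component of either of these two kinds, then

$$\int_{\mathbf K}|d\psi_1\wedge\cdots\wedge d\psi_n|\le c2^{RT},\qquad T\ge0. \tag{8}$$

Every other term consists of $n$ components of $\Phi_T$. Let $\tau$ be the earliest of their times. The term is then $2^{n\alpha\tau}$ times the pullback under $f^\tau$ of a term for horizon $T-\tau$ that contains a time-zero component.

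As $f^\tau$ maps $\mathbf K$ injectively into $\mathbf K$, the change-of-variables formula and (8) bound its integral by

$$c\,2^{n\alpha\tau+R(T-\tau)}\le c\,2^{T\max\{n\alpha,R\}} .$$

Sum over the polynomially many terms of (6), and let $\gamma\to0$. $\Box$

The upper bound is attained in the following cases.

**Theorem 4.2 (Closed Forms):** *Let $f$ satisfy A1 and let $0<\varrho<1$.*

1. *If $f$ is a diffeomorphism of a closed surface $\mathbf M$, then*
$$H_\varrho(\mathbf M)=\max\{h+\alpha,\ 2\alpha\}. \tag{9}$$
2. *If $n=2$, $f$ is injective on a trapping set $\mathbf K$, and $\alpha\le h$, then $H_\varrho(\mathbf K)=h+\alpha$.*
3. *If $f$ is the time-one map of a $C^\infty$ flow without equilibria on a closed three-manifold $\mathbf M$, then $H_\varrho(\mathbf M)=\max\{h+2\alpha,\ 3\alpha\}$.*

*Proof:* Statement 2), and the upper bounds in 1) and 3), follow at once from Theorem 4.1. On a closed manifold, (5) gives

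$$H_\varrho(\mathbf M)\ge\nu_k+k\alpha,\qquad 0\le k\le n. \tag{10}$$

For a diffeomorphism $\nu_0=\nu_n=0$, so $H_\varrho(\mathbf M)\ge n\alpha$. This settles 1) and 3) when $h=0$. Together with the first part of Theorem 4.1, it also settles 1) when $h>0$.

For 3), it remains to show that $\nu_2=h$ when $h>0$. Let $Z$ be the vector field of the flow. Its norm is bounded above and away from zero, and $Df^tZ(x)=Z(f^t(x))$. Given a unit tangent vector $v$ at $x$, write

$$Df^tv=a_tZ(f^t(x))+w_t,\qquad w_t\perp Z(f^t(x)).$$

Taking the exterior product with $Z(f^t(x))$ gives $\|w_t\|\le c\|\wedge^2Df^t\|$. Applying $Df$ once more gives $|a_{t+1}-a_t|\le c\|w_t\|$. Hence

$$\|Df^T\|\le c\sum_{t=0}^T\|\wedge^2Df^t\| ,$$

and integration yields $\nu_1\le\max\{\nu_2,0\}$. By (K), $\nu_2=h$, and (10) with $k=2$ completes the proof. $\Box$

**Remarks:** Formula (9) is the right side of (1) for the eigenvalues $2^h$ and $2^{-h}$. Likewise, statement 3) corresponds to the eigenvalues $2^h$, $1$ and $2^{-h}$.

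Formula (9) applies, for instance, to the standard map of the torus at every parameter value. Statement 2) covers dissipative plants such as the Hénon map on a trapping region, for $\varrho\ge2^{-h}$.

By the variational principle for topological entropy, (9) can be written as

$$H_\varrho(\mathbf M)=\sup_\mu\max\{h_\mu+\alpha,\ 2\alpha\}, \tag{11}$$

where $\mu$ runs over the invariant probability measures and $h_\mu$ is metric entropy. This is a variational principle for the estimation entropy of smooth surface diffeomorphisms.

## V. INVARIANT MEASURES DO NOT DETERMINE THE CAPACITY

It is now shown that (11) has no counterpart in higher dimensions.

**Theorem 5.1:** *For every $0<\varrho<1$ and $n\ge3$, there are $C^\infty$ diffeomorphisms $f_0,f_1$ of a closed $n$-manifold $\mathbf M$ with the following properties. They have the same invariant probability measures, and they coincide on an open set containing the supports of all these measures. Nonetheless, $H_\varrho(\mathbf M)$ is strictly larger for $f_1$ than for $f_0$.*

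**Remark:** The theorem rules out any general identity $H_\varrho(\mathbf M)=\sup_\mu h_\mu(f;\alpha)$ in which $h_\mu(f;\alpha)$ depends on $f$ only through its restriction to arbitrarily small neighbourhoods of the support of $\mu$. Metric entropy, Lyapunov exponents and Thieullen's local $\alpha$-entropy all have this property, as does any function of them.

It suffices to take $n=3$. Indeed, forming the product with the identity map of an $(n-3)$-torus adds $(n-3)\alpha$ to the growth rate of separated sets, and hence to $H_\varrho$. By Lemma 3.3, any fixed separation radius and any equivalent metric may be used below.

### A. Construction

Regard the sphere $\mathbf S$ as $\mathbb C\cup\{\infty\}$ with the chordal metric. Let $e(z):=\varrho z$, and note that $e^{-1}$ is $\varrho^{-1}$-Lipschitz.

Let $g$ be a power of Smale's horseshoe diffeomorphism of $\mathbf S$ [14], with entropy $h\ge2\alpha$. Its nonwandering set consists of a source, a sink, and a hyperbolic set $\Lambda$ on which $g$ is a full shift on $2^h$ symbols. The unstable manifolds of $\Lambda$ enter the basin of the sink. The dynamics inside this basin can be chosen so that the sink is $0$ and $g=e$ on an open disc $\mathbf D$ centred at $0$.

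Fix an integer $j>h/\alpha$, and choose $\omega>0$ with $\varrho^{-j}\omega<1/4$. Let $b$ be a diffeomorphism of the circle $\mathbf C:=\mathbb R/\mathbb Z$ whose only fixed points are $0$ and $1/2$, with

$$b(w)=\varrho w,\qquad b(\tfrac12+w)=\tfrac12+\varrho^{-j}w,\qquad |w|\le\omega .$$

The group of diffeomorphisms of a disc that equal the identity near its boundary is connected [15]. Apply this to $g\circ e^{-1}$, after shrinking $\mathbf D$. It gives a smooth family $g_w$, $w\in\mathbf C$, of diffeomorphisms of $\mathbf S$ such that

- $g_w=g$ for $|w|\le\omega$;
- $g_w=e$ for $|w-\frac12|\le\omega$;
- $g_w=e$ on $\mathbf D$ for every $w$.

Pick $y\in\mathbf D\setminus\{0\}$ on an unstable manifold of $\Lambda$. Choose an open neighbourhood $\mathbf N\subset\mathbf D$ of $y$ that is disjoint from $e^t(\mathbf N)$ for all $t\ge1$. Let $\beta$ be a smooth function with compact support in $\mathbf N$, equal to $1/2$ on an open neighbourhood $\mathbf G$ of $y$. On $\mathbf M:=\mathbf C\times\mathbf S$, define

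$$f_0(w,z):=\big(b(w),\,g_w(z)\big),\qquad f_1(w,z):=\big(b(w)+\beta(g_w(z)),\,g_w(z)\big).$$

Both are diffeomorphisms, since $f_1$ is $f_0$ followed by a shear.

Every orbit of either map visits the open set $\mathbf O:=\{(w,z):g_w(z)\in\mathbf N\}$ at most once. By Poincaré recurrence, $\mathbf O$ is null for every invariant probability measure of either map. As $f_0=f_1$ outside a compact subset of $\mathbf O$, the two maps have the same invariant measures and agree near their supports.

### B. Upper Bound for $f_0$

Let $\mathbf I$ be the open arc of radius $\omega$ about $1/2$. There is a $t_0\ge1$ with $b^{t_0}(\mathbf C\setminus\mathbf I)\subseteq[-\omega,\omega]$, so $|(b^t)'|\le c\varrho^t$ on $\mathbf C\setminus\mathbf I$. Fix $\varepsilon>0$, and attach three labels to each orbit $(w(t),z(t))$.

1. The first label $\tau$ is the smaller of $T$ and the first time at which $w(t)\notin\mathbf I$.
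2. The second is an arc containing $w(\tau)$, taken from a fixed cover by at most $c\varrho^{-\tau}$ arcs of length at most $\varrho^\tau$. For $\tau<T$, these arcs lie in $\mathbf C\setminus\mathbf I$.
3. The third is a point nearest to $z(\tau+t_0)$ in a fixed maximal $\varrho^\tau$-separated subset of $\mathbf S$, with distances measured in the metric $d_{T-\tau}$ of the plant $g$.

By Lemma 3.1 and (9), both applied to $g$, the third label takes at most $c\varrho^{-2\tau}2^{(h+\alpha+\varepsilon)(T-\tau)}$ values.

Consider two orbits with the same labels. Their $w$-coordinates differ by at most $c\varrho^t$ for all $t\le T$. Before $\tau$ this holds because $b$ expands $\mathbf I$ linearly, and after $\tau$ it follows from the bound on $(b^t)'$.

The same is true of their $z$-coordinates. For $\tau+t_0\le t\le T$, these evolve under $g$, so the third label gives the bound. At time $\tau+t_0$ the full states are within $c\varrho^\tau$ of each other. Since $f_0^{-1}$ is Lipschitz, they are within $c\varrho^\tau$ throughout $[\tau,\tau+t_0]$. Before $\tau$, the $z$-coordinates evolve under $e$, so they differ by at most $c\varrho^\tau\varrho^{-(\tau-t)}=c\varrho^t$.

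Thus each set of initial states with given labels has $d_T$-diameter bounded independently of $T$. Since $3\alpha\le h+\alpha$, the number of these sets is at most

$$c\sum_{\tau=0}^T2^{3\alpha\tau+(h+\alpha+\varepsilon)(T-\tau)}\le c(T+1)2^{(h+\alpha+\varepsilon)T}.$$

By (7), $H_\varrho(\mathbf M)\le h+\alpha$ for $f_0$.

### C. Lower Bound for $f_1$

It is first shown that, for large $\tau$, the set $g^{-\tau}(\mathbf G)$ contains at least $c2^{(h+\alpha)\tau}$ points separated by a fixed distance in the metric $d_\tau$ of $g$.

For a large fixed $i$, the point $g^{-i}(y)$ lies on a very short unstable arc through some $p\in\Lambda$. Unstable arcs vary continuously. Hence, for every $p'$ in some cylinder set about $p$, the corresponding arc has a subarc whose image under $g^i$ lies in $\mathbf G$ and has diameter at least $c$.

The cylinder contains at least $c2^{h\tau}$ points with distinct itineraries over the preceding $\tau-i$ steps. Pull their subarcs back by $\tau-i$ steps. Unstable arcs shrink under $g^{-1}$, so the resulting arcs follow these itineraries and are a fixed distance apart in $d_\tau$. Each contains at least $c\varrho^{-\tau}$ points whose images at time $\tau$ are more than $\varrho^\tau$ apart. This gives the required set.

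Now take $\tau=jk$ and $T=\tau+k$, for a large integer $k$. Start $f_1$ with $z(0)$ in this set and $|w(0)|\le\omega$. Up to time $\tau$, the $z$-coordinate follows $g$. The shear acts only on arrival at time $\tau$, and therefore

$$w(\tau)=\tfrac12+\varrho^\tau w(0),\qquad w(T)=\tfrac12+\varrho^{\tau-jk}w(0)=\tfrac12+w(0).$$

The information about $w(0)$ that was contracted during the first $\tau$ steps has been restored in $k$ steps. Choosing $w(0)$ from a grid of spacing $2\varrho^T$ gives at least $c2^{(h+\alpha)\tau+\alpha T}$ initial states separated by a fixed distance in $d_T$. By Lemma 3.3, the map $f_1$ has

$$H_\varrho(\mathbf M)\ge\alpha+\frac{j}{j+1}(h+\alpha)=h+\alpha+\frac{j\alpha-h}{j+1}>h+\alpha .$$

This completes the proof of Theorem 5.1. $\Box$

### D. Discussion

Both maps have topological entropy $h$, since their invariant measures are carried by the spheres $w=0$ and $w=1/2$. The map $f_0$ attains the lower bound of Theorem 4.1, and $f_1$ approaches the upper bound $h+2\alpha$ as $j\to\infty$. Both bounds are therefore sharp in dimension three.

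The two plants differ only in an event that occurs at most once on each trajectory. That event still affects the required rate, because it can occur arbitrarily late, when the accuracy demanded is exponentially high.

## VI. CONCLUSION

The capacity criterion of [1] for exponentially convergent estimation was extended to undisturbed $C^\infty$ plants. On trapping sets, the threshold is the growth rate of a Gramian volume corrected for curvature. For diffeomorphisms of closed surfaces, and for flows without equilibria on closed three-manifolds, it depends only on the topological entropy and the convergence rate. For general diffeomorphisms in dimension three or more, it is not determined by the dynamics near the invariant measures.

Several questions remain. The general formula (3) is a growth rate, and no bound on its speed of convergence is given. The coder uses exact measurements and is not of bounded complexity. The boundary case $C_0=H_\varrho$ is undecided, as are plants of finite smoothness and the closed form for three-dimensional flows with equilibria.

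## REFERENCES

[1] G. N. Nair, "A nonstochastic information theory for communication and state estimation," *IEEE Trans. Autom. Control*, vol. 58, no. 6, pp. 1497–1510, 2013.

[2] A. S. Matveev and A. V. Savkin, "Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels," *Int. J. Control*, vol. 80, 2007.

[3] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] P. Thieullen, "Généralisation du théorème de Pesin pour l'α-entropie," in *Lyapunov Exponents*, Lecture Notes in Math., vol. 1486, Springer, 1991.

[5] C. Kawan, "Exponential state estimation, entropy and Lyapunov exponents," *Syst. Control Lett.*, vol. 113, 2018; arXiv:1605.03210.

[6] A. V. Savkin, "Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control," *Automatica*, vol. 42, 2006.

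[7] C. Kawan and S. Yüksel, "Metric and topological entropy bounds for optimal coding of stochastic dynamical systems," arXiv:1612.00564.

[8] A. S. Matveev and A. Y. Pogromsky, "Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy and its estimates," *Automatica*, vol. 103, 2019.

[9] M. Gromov, "On the entropy of holomorphic maps," *Enseign. Math.*, vol. 49, 2003.

[10] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[11] O. S. Kozlovski, "An integral formula for topological entropy of $C^\infty$ maps," *Ergodic Theory Dynam. Systems*, vol. 18, 1998.

[12] M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque*, vol. 145–146, 1987.

[13] J. Buzzi, "Intrinsic ergodicity of smooth interval maps," *Israel J. Math.*, vol. 100, 1997.

[14] S. Smale, "Differentiable dynamical systems," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

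[15] S. Smale, "Diffeomorphisms of the 2-sphere," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[16] H. Weyl, "On the volume of tubes," *Amer. J. Math.*, vol. 61, 1939.

[17] S.-S. Chern and R. K. Lashof, "On the total curvature of immersed manifolds," *Amer. J. Math.*, vol. 79, 1957.

[18] S. Ben Ovadia and F. Rodriguez-Hertz, "Neutralized local entropy and dimension bounds for invariant measures," *Int. Math. Res. Not.*, 2024.

## APPENDIX A: PROOF OF LEMMA 3.1

The argument uses the normal map, as in the work of Weyl [16] and of Chern and Lashof [17]. Drop the subscript $T$. For $x\in\mathbf K$ and $a:=r/4$, let

$$\mathbf B_x:=\{y\in\mathbf M:\|\Phi(y)-\Phi(x)\|\le2a\}\subseteq\mathbf K^r .$$

The set $\Phi(\mathbf M)$ is closed in $\mathbb R^N$, since it is a graph over $\mathbf M$. So every $\xi\in\mathbb R^N$ with $\|\xi-\Phi(x)\|\le a$ has a nearest point $\Phi(y)$ in it. Then $y\in\mathbf B_x$, and $q:=\xi-\Phi(y)$ satisfies $\Pi(y)q=0$ and $\|q\|\le a$. Hence the map $(y,q)\mapsto\Phi(y)+q$, defined on all such pairs, covers an $N$-dimensional ball of radius $a$.

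To compute its Jacobian, express $q$ in a local orthonormal frame of the normal bundle. The derivative in the frame coordinates is an isometry onto the normal space. Differentiating $\Pi q=0$ shows that the derivative in a direction $v$ tangent to $\mathbf M$ has tangential part

$$D\Phi\,v-(D\Pi\,v)q .$$

As $\|q\|\le1$, the squared norm of this vector is at most $2v^\top(W+B)v$. The Jacobian is therefore at most $2^{n/2}J(y)$.

Let $\kappa_i$ be the volume of the unit ball in $\mathbb R^i$. The area formula gives

$$\kappa_Na^N\le2^{n/2}\kappa_{N-n}a^{N-n}\int_{\mathbf B_x}J .$$

Moreover,

$$\kappa_i/\kappa_{i-1}=\int_{-1}^1(1-u^2)^{(i-1)/2}\,du\ge i^{-1/2},$$

because the integrand exceeds $1/2$ for $|u|<i^{-1/2}$. Hence $\int_{\mathbf B_x}J\ge(2N)^{-n/2}(r/4)^n$.

As $x$ runs over a set that is $r$-separated in $d_T$, the sets $\mathbf B_x$ are disjoint. Summing over them proves the lemma. $\Box$

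## APPENDIX B: PROOF OF LEMMA 3.2

The use of polynomial approximation goes back to Yomdin [10]. That nonlinear effects weaken on exponentially small balls is exploited in [4] and [18]. Here this smallness allows a single polynomial of bounded degree to serve on all of $\mathbf A$.

Finitely many horizons can be absorbed into $c$, so let $T$ be large. Fix $x\in\mathbf A$. Writing $\mathbf M$ as a graph over its tangent plane at $x$ gives a chart $\chi$ with

$$\chi(0)=x,\qquad D\chi^\top D\chi\succeq I,\qquad\|u\|\le\|\chi(u)-x\| .$$

Its domain radius and derivative bounds can be taken independent of $x$. For large $T$ its image contains $\mathbf A$. Put $\mathbf A':=\chi^{-1}(\mathbf A)$. The *2-jet* of a map means its value together with its first and second derivatives.

*Step 1.* It is claimed that, for each $a>0$ and all large $T$, there are polynomial maps $P_0,\ldots,P_T$ whose 2-jets differ from those of $f^t\circ\chi$ by at most $2^{-aT}$ on $\mathbf A'$. Their degrees are bounded independently of $T$ and $\mathbf A$.

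Let $L\ge2$ bound $\|Df\|$ on $\mathbb R^m$. The chain rule and induction give $\|D^if^t\|\le c_iL^{it}$ for every $i\ge1$. Put $\tau:=\lceil\delta T/(2\log L)\rceil$. For $t\le T$, the map $f^t\circ\chi$ is a composition of at most $p:=2+2(\log L)/\delta$ factors, namely $\chi$ followed by iterates of $f$ of length at most $\tau$.

Replace each factor by its Taylor polynomial of degree $k$, expanded about the corresponding point of the orbit of $x$, or about $0$ in the case of $\chi$. Call the resulting composition $P_t$. Its degree is at most $k^p$.

Within distance $2\cdot2^{-\delta T}$ of an expansion point, the 2-jet error of one factor is at most

$$cL^{(k+1)\tau}2^{-\delta T(k-1)}\le c\,2^{-\delta T(k-3)/2}=:\zeta .$$

There is a constant $b$, independent of $k$, such that $2^{bT}$ bounds the derivatives of orders 1 to 3 of all exact factors and partial compositions.

Suppose that the 2-jets of an exact partial composition and its approximation differ by $\zeta'\le2^{-\delta T}$ at some $u\in\mathbf A'$. By the hypothesis on $\mathbf A$, the exact value is within $2^{-\delta T}$ of the next expansion point. The approximate value is thus within $2\cdot2^{-\delta T}$ of it. By the chain rule, the discrepancy after the next factor is at most $c2^{3bT}(\zeta'+\zeta)$.

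By induction, all discrepancies are at most $c2^{3bpT}\zeta$, provided that this quantity is at most $2^{-\delta T}$. A sufficiently large $k$, chosen independently of $T$, makes it smaller than both $2^{-\delta T}$ and $2^{-aT}$. This proves the claim.

*Step 2.* Put $\tilde\Phi:=(\varrho^{-t}P_t)_{t=0}^T$, and form $\tilde\Psi$ from it in the same way that $\Psi_T$ is formed from $\Phi_T$. Let $\psi:=(\psi_1,\ldots,\psi_n)\circ\chi$, and let $\tilde\psi$ consist of the corresponding components of $\tilde\Psi$.

The entries of the projector, and the determinant $\det D\psi$, are polynomials in the first and second derivatives of $\Phi_T\circ\chi$ and in the reciprocal of its Gram determinant. These polynomials have bounded degree, bounded coefficients and polynomially many terms. The derivatives are at most exponentially large in $T$, and the Gram determinant is at least 1. Hence a large enough fixed $a$ ensures that $\tilde\psi$ is defined on $\mathbf A'$ and satisfies there

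$$\|\psi-\tilde\psi\|\le1,\qquad|\det D\psi-\det D\tilde\psi|\le1 .$$

The map $\tilde\psi$ is rational, with degree bounded independently of $T$. By Bézout's theorem, each point of $\mathbb R^n$ has at most $c$ preimages at which $D\tilde\psi$ is nonsingular. Furthermore, $\tilde\psi(\mathbf A')$ lies in a box with sides $2+\operatorname{osc}_{\mathbf A}\psi_i$. The area formula now yields

$$\int_{\mathbf A'}|\det D\psi|\le\operatorname{vol}(\mathbf A')+c\prod_{i=1}^n(2+\operatorname{osc}_{\mathbf A}\psi_i).$$

As $\mathbf A'$ lies in the unit ball, the lemma follows. $\Box$

## APPENDIX C: PROOF OF LEMMA 3.4

Fix $x\in\mathbf K$. By Sard's theorem, for almost every $a\in(0,r/2)$ the level set

$$\{y:\|\Phi_T(y)-\Phi_T(x)\|=a\}$$

is a finite union of disjoint smooth Jordan curves, all within distance $a$ of $x$. It separates $x$ from infinity, so one of these curves, $\Gamma$, surrounds $x$.

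Each $f^t$ is injective on the disc of radius $r$ about $x$. Hence $f^t(\Gamma)$ surrounds $f^t(x)$, which therefore lies in its convex hull. For any $y\in\Gamma$, it follows that

$$\operatorname{length}f^t(\Gamma)\ge2\|f^t(y)-f^t(x)\| .$$

Minkowski's inequality then gives

$$\operatorname{length}\Phi_T(\Gamma)\ge\Big(\sum_{t=0}^T\varrho^{-2t}\big(\operatorname{length}f^t(\Gamma)\big)^2\Big)^{1/2}\ge2a .$$

By the coarea formula, the part of the surface $\Phi_T(\mathbb R^2)$ within distance $r/2$ of $\Phi_T(x)$ has area at least $\int_0^{r/2}2a\,da=r^2/4$.

As $x$ runs over a set that is $r$-separated in $d_T$, these parts are disjoint. They all lie in $\Phi_T(\mathbf K^r)$, whose area is $\int_{\mathbf K^r}\sqrt{\det W_T}$. $\Box$
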